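# Reward-Free Exploration with General Function Approximation Has Horizon Exponent Between 5/4 and 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-free agent explores once and must afterwards solve any task it is given. For episodic MDPs with horizon $H$, total reward at most one, and a complete function class with generalized eluder dimension $d$ and log-covering number $L$, the best known sample complexity is the $\tilde O(H^2dL/\epsilon^2)$ bound of GFA-RFE (Zhang et al., 2024). We show that the quadratic dependence on the horizon can be improved. Our first algorithm needs $\tilde O(\min\{H^2d,H^{3/2}d^{3/2}\}L/\epsilon^2)$ episodes at every accuracy. A screening phase, in which the weight of a sample depends on its *next state*, gives the bound $\tilde O(H^{4/3}d^2L^{5/3}/\epsilon^2)$, plus a term polynomial in $H,d,L$ alone. We also prove that $\Omega(H^{5/4}/\epsilon^2)$ episodes are necessary, already for linear transitions whose dimension is an arbitrarily small power of $H$. Among bounds polynomial in $d$ and $L$, the optimal horizon exponent therefore lies in $[5/4,4/3]$, where previously it was known to lie in $[1,2]$.

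## 1 Introduction

Many applications of reinforcement learning (RL) pose several tasks in one environment. Reward-free exploration (Jin et al., 2020) models this with two phases. The agent first gathers data without seeing a reward, and then plans for each reward using those data only. Under general function approximation, the strongest guarantee is due to Zhang et al. (2024), whose algorithm GFA-RFE uses $\tilde O(H^2dL/\epsilon^2)$ episodes.

This leaves a gap of a full factor of $H$. In the same normalization, the tabular rate is linear in $H$, and so is the known lower bound for linear MDPs. Linear dependence usually comes from the law of total variance. Under function approximation, however, a state-action pair is evaluated through samples taken at *other* pairs. The variance of those samples depends on a reward that the explorer has not seen. This raises the following question:

*How much does the horizon really cost in reward-free exploration with general function approximation?*

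We determine the exponent to within $1/12$. Our contributions are as follows.

- We give an algorithm that tests absolute errors as well as squared errors. It matches the GFA-RFE bound in general and improves it by $\sqrt{H/d}$ when $H>d$, with no lower-order term (Theorem 5.1).
- We introduce a screening phase that chooses regression weights separately for every next state. It lowers the horizon exponent to $4/3$ (Theorem 5.2), which is new even for linear MDPs.
- We prove that the exponent is at least $5/4$ (Theorem 5.6). Thus the tabular dependence on $H$ is unattainable, whatever polynomial in $d$ and $L$ is allowed.

The results are statistical. We do not claim computational efficiency.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z=(s,a)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Distances between functions are in supremum norm, and $\mathcal F-\mathcal F$ is the set of differences of members of $\mathcal F$.

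## 2 Related Work

**Table 1.** Leading sample complexity, multiplied by $\epsilon^2$ and without logarithms, for total reward at most one. Starred results were proved for per-step bounded rewards and are rescaled.

| Setting | Result | Bound |
|---|---|---|
| Linear | Wagenmaker et al. (2022)* | $H^3d^2$ |
| Linear | Hu et al. (2023)* | $H^2d^2$ |
| General | Kong et al. (2021)*, with $L\approx d$ | $H^4d^4$ |
| General | GFA-RFE (Zhang et al., 2024) | $H^2dL$ |
| General | **Theorem 5.1** | $\min\{H^2d,H^{3/2}d^{3/2}\}L$ |
| General | **Theorem 5.2** | $H^{4/3}d^2L^{5/3}$ |
| Lower bound | Hu et al. (2023)* | $Hd^2$ |
| Lower bound | **Theorem 5.6**, dimension at most $H^{1/\ell}$ | $c_\ell H^{5/4}$ |

**Reinforcement learning with general function approximation.** The eluder dimension, and the bucketing argument we use, come from Russo and Van Roy (2013). Liu et al. (2022) developed an $\ell_1$ version, and Agarwal et al. (2023) a weighted one. Our exploration rule is optimistic over a version space, as in Jin et al. (2021) and J. Chen et al. (2022). For contextual bandits with unknown total variance $\Lambda$, Jia et al. (2024) and Pacchiano (2024) obtain regret of order $d\sqrt{\Lambda L}$. Lemma A.2 trades dimension for variance in the same way. Huang and Cheng (2026) use $\ell_1$ sensitivities for low-rank MDPs with a known reward.

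**Reward-free exploration.** The tabular rate is known up to logarithms (Ménard et al., 2021; Ridel and Cohen, 2026). Table 1 lists the closest results with function approximation. We take truncated uncertainty values from X. Chen et al. (2022) and Zhang et al. (2024). The former also bound total variance uniformly over policies, in linear mixture MDPs.

**Other tools.** Lemma B.3 is a maximal-volume argument (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008). Comparing models in pairs follows Yatracos (1985). Our hard instance combines Assouad's method with the random polynomial evaluations used in interactive proofs (Lund et al., 1992).

## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and no bound depends on their sizes. The kernels $P_1,\dots,P_H$ are unknown. For a kernel $M$, let $Mv(z)=\sum_{s'}M(s'|z)v(s')$. Episodes start from a fixed state $s_1$; a random start is covered by adding one dummy stage. Policies are deterministic and Markov. We write $V_h^\pi(s;r)$ and $V_h^*(s;r)$ for the value of $\pi$ and the optimal value.

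**Assumption 3.1.** Rewards belong to a known class $\mathcal R\subseteq\prod_h\mathcal R_h$ of $[0,1]$-valued functions. Each $r\in\mathcal R$ has total at most one along every possible trajectory.

### 3.2 Reward-free Exploration

**Definition 3.2.** An algorithm *$(\epsilon,\delta)$-learns* with $K$ episodes if, after $K$ episodes without rewards, it returns a map $r\mapsto\pi_r$ with the following property. With probability at least $1-\delta$, simultaneously for all $r\in\mathcal R$,
$$\operatorname{Gap}(r):=V_1^*(s_1;r)-V_1^{\pi_r}(s_1;r)\le\epsilon .$$

### 3.3 General Function Approximation

**Assumption 3.3 (Completeness).** We know classes $\mathcal F_h\subseteq[0,1]^{\mathcal S\times\mathcal A}$ such that $P_hv\in\mathcal F_h$ for all $v:\mathcal S\to[0,1]$.

This is the first-moment, zero-reward part of the completeness assumption of Zhang et al. (2024). Their assumption also puts the rewards in $\mathcal F_h$, so in their setting the cover of $\mathcal R_h$ used below costs nothing extra.

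**Definition 3.4 (Generalized eluder dimension; Agarwal et al., 2023).** With regularization parameter one,
$$\dim_{\alpha,K}(\mathcal F_h)=\sup_{z_{1:K},\ \sigma_{1:K}\ge\alpha}\ \sum_{k=1}^K\min\Big\{1,\ \sup_{g\in\mathcal F_h-\mathcal F_h}\frac{\sigma_k^{-2}g(z_k)^2}{1+\sum_{i<k}\sigma_i^{-2}g(z_i)^2}\Big\}.$$

Fix a budget $K\ge3$ and put $\zeta=1/K$. Let $N$ bound the size of a $\zeta/2$-cover of each $\mathcal F_h$ and each $\mathcal R_h$ by its own members. Throughout,
$$d=\big\lceil(1+\log K)\max_h\dim_{\zeta,K}(\mathcal F_h)\big\rceil,\qquad L=\log(NKH/\delta).$$

The transitions are *linear of dimension $d_{\rm lin}$* if, for each $h$, all the functions $P_h(s'|\cdot)$ lie in a known space of that dimension. Taking $\mathcal F_h$ to be the $[0,1]$-valued members of this space, the usual volume and elliptical potential bounds give $d=\tilde O(d_{\rm lin})$ and $L=\tilde O(d_{\rm lin}+\log|\mathcal R|)$.

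## 4 Algorithm

Let $\bar{\mathcal F}_h$ and $\bar{\mathcal R}_h$ be the covers above, with values rounded to multiples of $\zeta$, and let $\bar{\mathcal F}=\prod_h\bar{\mathcal F}_h$. For sequences $\rho$ and $f$, define
$$\mathsf V[\rho,f]_h(s)=\max_a\min\{1,\rho_h(s,a)+f_h(s,a)\},\qquad \mathsf V[\rho,f]_{H+1}=0,$$
and let $\pi[\rho,f]$ attain the maxima.

Let $\mathcal V$ consist of all $\mathsf V[\rho,f]$ with $f\in\bar{\mathcal F}$ and $\rho_h\in\bar{\mathcal R}_h\cup\{|f'-f''|:f',f''\in\bar{\mathcal F}_h\}$. Each component $V_h$ has at most $2N^3$ possibilities. A *pair* $(V,f)\in\mathcal V\times\bar{\mathcal F}$ represents the guess that $f_h\approx P_hV_{h+1}$ for all $h$.

### 4.1 Exploration Phase: Optimism over Variance-Aware Tests

An optimal value function is a bounded supermartingale under *every* policy. Its total variance along the exploration data is therefore small, although the explorer does not know the reward. The following tests use this fact.

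Put $y_h^i=V_{h+1}(s_{h+1}^i)$ and $\Sigma_{k,h}=\sum_{i<k}(y_h^i-V_h(s_h^i))^2$. Let $c$ be a large absolute constant. A pair *passes at time $k$* if, for all $h$ and all $f'\in\bar{\mathcal F}_h$,

$$\sum_{h'}\Sigma_{k,h'}\le c(k+HL),\tag{T1}$$

$$\sum_{i<k}\operatorname{sgn}\big(f_h(z_h^i)-f'(z_h^i)\big)\big(f_h(z_h^i)-y_h^i\big)\le c\sqrt{L(\Sigma_{k,h}+L)},\tag{T2}$$

$$\sum_{i<k}\big(f_h(z_h^i)-y_h^i\big)^2\le\sum_{i<k}\big(f'(z_h^i)-y_h^i\big)^2+cL.\tag{T3}$$

**Algorithm 1 (Exploration).** The inputs are $T\le K$ and a set of pairs $\mathcal C_0$, by default all pairs. For $k=1,\dots,T$:

1. Let $\mathcal C_k$ contain the pairs of $\mathcal C_{k-1}$ that pass at time $k$.
2. Choose $(V,f),(V,f'),(U,u)\in\mathcal C_k$ to maximize $U_1(s_1)$, subject to $U=\mathsf V[|f-f'|,u]$.
3. Run $\pi[|f-f'|,u]$ for one episode.

Whenever a maximization is infeasible, an arbitrary choice is made.

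### 4.2 Planning Phase: Optimism over the Remaining Pairs

Given $r$, take $\bar r\in\prod_h\bar{\mathcal R}_h$ within $\zeta$ of it. Choose $(V,f)\in\mathcal C_T$ to maximize $V_1(s_1)$, subject to $V=\mathsf V[\bar r,f]$. Return the policy $\pi_r=\pi[\bar r,f]$ and the estimate $\hat v_r=V_1(s_1)$.

### 4.3 Screening Phase: Weights that Depend on the Next State

A sample may be noisy for $V$ as a whole, yet precise about those next states that it seldom reaches. The screening phase uses this to shrink $\mathcal C_0$ before exploration begins. Put $J=Hd$.

**Sketches.** Let $\mathcal M_h$ be the set of kernels $M$ with $Mv\in\mathcal F_h$ for all $v:\mathcal S\to[0,1]$. Lemma B.3 assigns to each $M$ a set $\phi_M\subseteq\bar{\mathcal F}_h-\frac12$ of at most $\log_2N$ functions that approximately span all $Mv$. Let $\Phi_h=\{\phi_M\cup\phi_{M'}:M,M'\in\mathcal M_h\}$. We regard its members as vector-valued functions of $z$.

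**Levels.** An *item* at stage $h$ is a triple $(z,\phi,\xi)$ with $\phi\in\Phi_h$ and $\xi:\mathcal S\to[-1,1]$. Points $z_i$ *span* the item if there are $w_i\in[-1,1]$ with
$$\Big\|\phi(z)-\sum_iw_i\phi(z_i)\Big\|_\infty\le2J\zeta.\tag{1}$$

A sequence of at most $J$ items is processed in order. Each item joins the first bucket whose points do not span it. If all existing buckets span it, it opens a new one. Its bucket number $m$ is its *level*.

When $m\ge2$, take a solution of (1) from each of the first $m-1$ buckets, using a fixed rule that sees only the vectors in (1), and average these solutions. The resulting weights $w_i$ on earlier items satisfy (1), obey $|w_i|\le2/m$, and vanish on items of level at least $m$.

**Next-state weights.** For each state $s'$ and integer $j\ge0$, repeat this procedure on the subsequence of items with $2^{-j-1}<|\xi(s')|\le2^{-j}$. An item with $\xi(s')\ne0$ thus receives a second level $m'(s')$, and weights $w_i'(s')$ if $m'(s')\ge2$. Set $W_i\equiv0$ if $m=1$, and otherwise
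$$W_i(s')=\begin{cases}w_i'(s')&\text{if }\xi(s')\ne0\text{ and }m'(s')>\sqrt m,\\ w_i&\text{otherwise.}\end{cases}$$

Given observed next states $s_i'$ for the earlier items, define
$$\omega=m^{1/4}\mathbf 1\{m\ge2\},\qquad Y=\omega\sum_iW_i(s_i')\xi(s_i'),\qquad \Gamma=\omega^2\sum_iW_i(s_i')^2\xi(s_i')^2 .$$
Here $Y$ estimates $\omega P_h\xi(z)$, and $\Gamma$ measures its variance. The *cost* of the item is $d/m+\Gamma$. Since $|\omega W_i|\le2$, the cost is at most $5J$.

**Probes.** For $V\in\mathcal V$, $\phi\in\prod_h\Phi_h$ and $z=(s,a)$, let
$$I_h(z;V,\phi)=\big(z,\ \phi_h,\ V_{h+1}(\cdot)-V_h(s)\big).$$
A *probe* $(\pi,V,\phi)$ runs $\pi$ and records $I_h(z_h;V,\phi)$ and $s_{h+1}$ at every stage. A *batch* runs each probe of a list once, independently. We evaluate an item on a batch by appending it to the items recorded at its stage.

**Algorithm 2 (Screening).**

1. Run Algorithm 1 for $\lceil H^4dL\rceil$ episodes. Let $\mathcal V^\circ$ contain each $V$ for which a remaining pair $(V,f)$ satisfies $V_h(s)\ge f_h(s,a)$ for all $h,s,a$.
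2. For $k=1,\dots,J$:
   - Collect $\lceil H^2J^2L^2\rceil$ batches of probes $1,\dots,k-1$. Let $\hat\rho_h^k(z;V,\phi)$ be the average cost of $I_h(z;V,\phi)$ on them.
   - Run Algorithm 1 afresh for $\lceil H^4J^2dL^2\rceil$ episodes, with the reward class $\{\hat\rho^k(\cdot;V,\phi)/(5JH):V\in\mathcal V^\circ,\ \phi\in\prod_h\Phi_h\}$.
   - Let probe $k$ consist of the $(V,\phi)$ with the largest value estimate, together with the planner's policy for that reward.
3. Collect $B=\lfloor K/(4J)\rfloor$ new batches. Each uses probes $1,\dots,k-1$ for an independent uniform $k\in[J]$. Let $\hat\omega,\hat Y,\hat\Gamma$ denote averages over these batches.
4. A kernel $M\in\mathcal M_h$ *survives* if every item $I_h(z;V,\phi)=(z,\phi_h,\xi)$ with $\phi_h\supseteq\phi_M$ satisfies
$$|\hat Y-\hat\omega\,M\xi(z)|\le cL\sqrt{(\hat\Gamma+1/H)/B}.\tag{2}$$
5. Return the set $\mathcal C_0$ of pairs $(V,f)$ such that $V\in\mathcal V^\circ$ and each $f_h$ is within $\zeta$ of $M_hV_{h+1}$ for some surviving $M_h$.

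Each call to Algorithm 1 uses failure probability $\delta/(cJ)$ and the value of $L$ appropriate to its own reward class.

## 5 Theoretical Results

Assumptions 3.1 and 3.3 are in force. We begin with exploration alone.

**Theorem 5.1.** Run Algorithm 1 for $T\le K$ episodes, starting from all pairs. With probability at least $1-\delta$, for all $r\in\mathcal R$,
$$\operatorname{Gap}(r)+|\hat v_r-V_1^*(s_1;r)|\lesssim\sqrt{\frac{\min\{H^2d,\ H^{3/2}d^{3/2}\}\,L}{T}}.$$

Our main theorem adds the screening phase.

**Theorem 5.2.** Suppose $K\ge CH^7d^5L^2$ for a large absolute constant $C$. Run Algorithm 2, and then run Algorithm 1 from its output for $\lfloor K/2\rfloor$ episodes. At most $K$ episodes are used. With probability at least $1-\delta$, for all $r\in\mathcal R$,
$$\operatorname{Gap}(r)\lesssim\sqrt{\frac{H^{4/3}d^2L^{5/3}}{K}}.$$

Choosing the better procedure and solving for $K$ gives the sample complexity.

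**Corollary 5.3.** For an absolute constant $C$, one can $(\epsilon,\delta)$-learn with any budget satisfying
$$K\ge C\min\Big\{\frac{H^2dL}{\epsilon^2},\ \ \frac{H^{3/2}d^{3/2}L}{\epsilon^2},\ \ \frac{H^{4/3}d^2L^{5/3}}{\epsilon^2}+H^7d^5L^2\Big\}.$$

**Remark 5.4.** The first term is the bound of Zhang et al. (2024). The second is smaller when $H>d$. The third is smallest when $H>d^3L^4$ and $\epsilon$ is small. For rewards in $[0,1]$ at every step, replacing $\epsilon$ by $\epsilon/H$ gives horizon dependence $H^{10/3}$, in place of the $H^4$ of Hu et al. (2023) and Zhang et al. (2024).

**Remark 5.5.** We need neither second-moment completeness nor a cover of a bonus class. On the other hand, we measure dimension and covering number at scale $1/K$, while Zhang et al. (2024) state their bound at scales $H^{-1/2}$ and $\epsilon$. For linear and generalized linear classes this affects only logarithms. They also average the dimension over stages. The proof of Theorem 5.1 works unchanged with that average.

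The next result limits any further improvement.

**Theorem 5.6.** For every integer $\ell\ge1$ there is $c_\ell>0$ such that the following holds for all sufficiently large $H$ and all $0<\epsilon\le1/(512\sqrt H)$. There are a family of MDPs with linear transitions of dimension at most $H^{1/\ell}$, sharing the same features, and a class of at most $H$ rewards satisfying Assumption 3.1, with this property: every reward-free algorithm using $K\le c_\ell H^{5/4}/\epsilon^2$ episodes has
$$\Pr(\operatorname{Gap}(r)>\epsilon)\ge1/7$$
for some MDP in the family and some fixed reward $r$ in the class.

**Remark 5.7.** In these instances $d,L=\tilde O(H^{1/\ell})$. Since $\ell$ is arbitrary, no leading term $\tilde O(H^\beta\operatorname{poly}(d,L)/\epsilon^2)$ is possible with $\beta<5/4$. The construction uses the total-reward normalization.

## 6 Conclusion

We have reduced the horizon exponent of reward-free exploration with general function approximation from $2$ to $4/3$, and shown that it is at least $5/4$. The exact exponent remains open. It is also open whether the additive term in Corollary 5.3 can be removed, and whether these rates admit efficient algorithms.

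## A Proof of Theorems in Section 5

### A.1 Additional Definitions and High Probability Events

For $V\in\mathcal V$, fix $f_h^V\in\bar{\mathcal F}_h$ within $\zeta$ of $P_hV_{h+1}$, depending on $V$ only through $V_{h+1}$.

- We call $V$ *regular* if $V_h(s)\ge f_h^V(s,a)$ for all $h,s,a$.
- We call a set of pairs *sound* if it contains $(V,f^V)$ whenever $V$ is regular or occurs in one of its pairs.

The set of all pairs is sound. Lemmas A.1–A.3 concern a run of Algorithm 1 with $HL\le T\le K$ and a sound $\mathcal C_0$.

**Lemma A.1.** With probability at least $1-\delta/2$, every $\mathcal C_k$ is sound, and for all $(V,f)\in\mathcal C_k$ the functions $g_h=f_h-f_h^V$ satisfy
$$\max_h\sum_{i<k}g_h(z_h^i)^2\lesssim L,\qquad \sum_h\Big(\sum_{i<k}|g_h(z_h^i)|\Big)^2\lesssim LT.$$

Three pairs are selected in each episode. For any one of the three positions, let $e_{k,h}=|f_h-f_h^V|(z_h^k)$, where $(V,f)$ is the pair in that position in episode $k$. Let $\mathcal E$ be the sum of $e_{k,h}$ over $k$, $h$ and all three positions.

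**Lemma A.2.** On the event of Lemma A.1, for each position,
$$\sum_{k,h}e_{k,h}^2\lesssim HdL,\qquad \sum_{k,h}e_{k,h}^{2/3}\lesssim(H^2d^2LT^2)^{1/3}.$$

**Lemma A.3.** Put $\varepsilon=(\mathcal E+H+L)/T$. With probability at least $1-\delta$, the event of Lemma A.1 holds together with the following.

1. For every $(V,f)\in\mathcal C_T$ and every $\pi$, we have $\mathbb E_\pi\sum_h|f_h-f_h^V|(z_h)\lesssim H\varepsilon$.
2. For every $r\in\mathcal R$, we have $V_1^*(s_1;r)-O(\varepsilon)\le\hat v_r\le V_1^{\pi_r}(s_1;r)+O(\varepsilon)$.

Screening controls a third power of the errors.

**Lemma A.4.** Under the condition of Theorem 5.2, Algorithm 2 uses at most $K/2$ episodes. With probability at least $1-\delta/2$, its output is sound, and each output pair $(V,f)$ has sets $Z_h\subseteq\mathcal S\times\mathcal A$ such that, for all $\pi$,
$$\mathbb E_\pi\sum_h\mathbf 1\{z_h\in Z_h\}\lesssim1,\qquad \mathbb E_\pi\sum_h|f_h-f_h^V|^{4/3}(z_h)\mathbf 1\{z_h\notin Z_h\}\lesssim\Big(\frac{Hd^2L^2}{K}\Big)^{2/3}.$$

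### A.2 Proof of the Upper Bounds

*Proof of Theorem 5.1.* The claim is trivial if $T<HL$. Otherwise, Lemma A.2 and Hölder's inequality give both
$$\sum e_{k,h}\le\Big(HT\sum e_{k,h}^2\Big)^{1/2}\lesssim H\sqrt{dLT}$$
and
$$\sum e_{k,h}\le\Big(\sum e_{k,h}^{2/3}\Big)^{3/4}\Big(\sum e_{k,h}^2\Big)^{1/4}\lesssim(Hd)^{3/4}\sqrt{LT}.$$
Also $(H+L)/T\le2\sqrt{HL/T}$. Now apply Lemma A.3. ∎

*Proof of Theorem 5.2.* Condition on a successful screening phase, and fix one of the three positions in the final run. Call $(k,h)$ *exceptional* if $z_h^k$ lies in the set $Z_h$ of the pair in that position.

The pair and the policy are chosen before the episode. We may therefore apply Lemma D.1 to the two per-episode sums in Lemma A.4, each divided by $H$. Outside an event of probability $\delta/12$, there are $O(K+HL)=O(K)$ exceptional indices, and the other indices satisfy
$$\sum e_{k,h}^{4/3}\lesssim(H^2d^4L^4K)^{1/3}+HL\lesssim(H^2d^4L^4K)^{1/3}.$$

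By Cauchy–Schwarz and Lemma A.2, the exceptional indices contribute $O(\sqrt{HdLK})$ to $\sum e_{k,h}$. The others contribute at most
$$\Big(\sum e_{k,h}^{2/3}\Big)^{1/2}\Big(\sum e_{k,h}^{4/3}\Big)^{1/2}\lesssim(H^2d^2LK^2)^{1/6}(H^2d^4L^4K)^{1/6}=H^{2/3}dL^{5/6}\sqrt K.$$
Sum over the three positions and apply Lemma A.3. ∎

### A.3 Proof of the Lower Bound

In our construction, each reward requires a particular action at every move, and only a small fraction of actions measure the parameters relevant to that reward with low noise. Registers make any departure from the required action costly. Most registers are stored in the stage index, which keeps the dimension small.

**Parameters.** Choose a prime $q$ between $\frac12(H/2)^{1/(4\ell)}$ and $(H/2)^{1/(4\ell)}$. Set
$$p=\Big\lfloor\frac q{\ell+1}\Big\rfloor,\quad b=\Big\lfloor\frac p{32\ell^2}\Big\rfloor,\quad t=q^\ell,\quad n=tb^\ell,\quad \gamma=\frac{64\epsilon}n.$$
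For large $H$ we have $b\ge1$, $n\le t^2\le\sqrt H$, and $n\gamma\le1/(8t^2)$.

Let $\Theta$ be the set of polynomials over $\mathbb F_q$ of degree at most $2\ell$. The *key* $\kappa(\theta)\in\mathbb F_q^\ell$ lists the coefficients of $\theta$ in degrees $\ell+1,\dots,2\ell$. By the Gilbert–Varshamov bound, the $t$ keys have binary codewords of length $O(\log t)$ whose normalized Hamming distances $\operatorname{dist}(\cdot,\cdot)$ are at least $1/4$.

Fix disjoint sets $X_0,\dots,X_\ell\subset\mathbb F_q$ of size $p$. Register $i$ is either empty or holds $y_i=(x,v)\in X_i\times\mathbb F_q$. A polynomial $\theta$ *fits* this value if $\theta(x)=v$. To *draw* register $i$ from $\theta$ is to set $y_i=(x,\theta(x))$ with $x$ uniform in $X_i$. Any fixed different polynomial fits the result with probability at most $2\ell/p\le1/16$.

**The game.** All registers start empty. At each move the agent either quits, or names a polynomial $\theta$ and a sign $\tau\in\{\pm1\}$. The game ends if the agent quits or if $\theta$ fails to fit a filled register. There are two kinds of moves.

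- A *draw move for register $i$* empties the registers below $i$ and draws register $i$ from $\theta$.
- A *trial* redraws register $0$ from $\theta$ with probability $1/t$. Independently, it produces a token $\kappa'\in\mathbb F_q^\ell$ with probability
$$\frac{\operatorname{dist}(\kappa(\theta),\kappa')}{8t}+\frac1{4t^2}+\gamma\tau\sigma_{h,\kappa'},\tag{3}$$
and otherwise produces no token. The token is held for the next move only.

Here $h$ is the stage of the trial, and the signs $\sigma_{h,\kappa'}\in\{\pm1\}$ are the only unknowns.

The routine $\mathrm{Run}(0)$ is a draw move for register $0$ followed by $t$ trials. For $i\ge1$, $\mathrm{Run}(i)$ consists of $b$ repetitions of a draw move for register $i$ followed by $\mathrm{Run}(i-1)$. The game is $\mathrm{Run}(\ell)$ followed by one final move. A complete play has $n$ trials.

The reward $r^\theta$ pays only for quitting while $\theta$ fits all filled registers. It pays $1$ if the agent holds the *winning token* $\kappa(\theta)$, and $1/2$ otherwise. Assumption 3.1 holds, and there are $q^{2\ell+1}\le H$ rewards.

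**The MDP.** Form the tree of tuples $(j_\ell,y_\ell,\dots,j_i,y_i)$, where $1\le i\le\ell+1$ and the $j$'s in $[b]$ are repetition counters. The root is the empty tuple. List the nodes in preorder, sorting children first by their counter.

Each node receives one stage, for the first move of its routine $\mathrm{Run}(i-1)$. Each leaf receives $t+1$ further stages, for its trials and the move that follows them. There are $H'=t(bpq)^\ell$ trial stages, and at most $2H'\le H$ stages in all. We pad with idle stages.

A move that does not end the game leads either to the next stage of the same leaf, or to a later node. In the second case the agent waits, without reward or control, until that node's first stage. Its destination is always a child of an ancestor of the node that owns the current stage, so a depth, a counter and one register value identify it. Inside a leaf, the stage determines $y_1,\dots,y_\ell$.

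A state therefore consists of the token and a *base state*. The base state is one of $\ell bpq$ destinations, one of $pq$ values of $y_0$, or a terminal state. States that cannot occur at a stage are sent to the terminal state.

The law of the next base state is known. By (3), each $P_h(s'|\cdot)$ is a linear combination of base-state probabilities multiplied by one of the following: $1$, the trial indicator, or the trial indicator times $\tau$ or a code bit of $\kappa(\theta)$. Hence the dimension is $O(\ell^2q^3\log q)$, which is at most $H^{1/\ell}$ for large $H$.

Let $\nu_\theta(h,y_0)$ be the probability that an agent who always names $\theta$ makes a trial at stage $h$ with register $0$ equal to $y_0$. These numbers sum to $n$.

**Lemma A.5.** Given $\pi$ and $\theta$, let $\hat\tau(h,y_0)$ be the sign that $\pi$ names at trial stage $h$ when it holds $y_0$ and no token. Set it to $+1$ if $\pi$ does not name $\theta$ there. Then the suboptimality of $\pi$ for $r^\theta$ is at least $8\epsilon Z$, where
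$$Z=\frac1n\sum_{h,y_0}\nu_\theta(h,y_0)\mathbf 1\{\hat\tau(h,y_0)\ne\sigma_{h,\kappa(\theta)}\}\in[0,1].$$

*Proof of Theorem 5.6.* Draw $\sigma$ and $\theta$ independently and uniformly. The law $\mathbb P_\sigma$ of the exploration data, including the algorithm's randomness, does not depend on $\theta$.

Flipping $\sigma_{h,\kappa'}$ moves probability $2\gamma$ between token $\kappa'$ and no token at stage $h$. Under any signs, the token equal to the named key has probability at least $1/(8t^2)$, every other token has probability at least $1/(32t)$, and no token has probability at least $1/2$. Since $\mathrm{KL}\le\chi^2$, the divergences contributed by one trial, summed over $\kappa'$, are at most
$$4\gamma^2(8t^2+32t^2+2t)\le168\gamma^2t^2.$$

There are at most $nK$ trials. By the chain rule, the divergence between $\mathbb P_\sigma$ and its flipped version, averaged over the $H't$ signs, is at most
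$$\frac{168\gamma^2tnK}{H'}=\frac{168\cdot64^2\,\epsilon^2K}{b^\ell H'}.$$
Up to factors depending on $\ell$, the denominator is of order $q^{5\ell}$, and hence of order $H^{5/4}$. For small $c_\ell$, the average divergence is therefore at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The key of a uniform $\theta$ and its values at $\ell$ distinct points are independent and uniform. So for each trial stage $h$ and key $\kappa'$,
$$\mathbb E_\theta\Big[\mathbf 1\{\kappa(\theta)=\kappa'\}\sum_{y_0}\nu_\theta(h,y_0)\Big]=\frac1{t(pq)^\ell}=\frac n{H't}.$$
Thus all signs have equal weight in $\mathbb EZ$.

Any estimate of a sign errs with probability at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the corresponding distance averaged over $\sigma$. It follows that $\mathbb EZ\ge1/4$, so $\Pr(Z>1/8)\ge1/7$. Some fixed $(\sigma,\theta)$ also satisfies this inequality, and Lemma A.5 finishes the proof. ∎

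## B Proof of Lemmas in Appendix A

### B.1 Exploration and Planning

Call a list of points *independent* at stage $h$ if each point $z$ in it has some $g\in\mathcal F_h-\mathcal F_h$ with
$$|g(z)|>\zeta+\sum_{z'\text{ earlier}}|g(z')|.$$
A single point is independent, because $\mathcal F_h$ contains the constants $0$ and $1$.

**Lemma B.1.** Suppose at most $K$ points are partitioned into nonempty independent lists numbered $1,2,\dots$, and point $k$ is in list $m_k$. Then $\sum_k1/m_k\le d$.

**Lemma B.2.** For $V\in\mathcal V$ and any policy started from any state at stage $h_0$,
$$\mathbb E\sum_{h\ge h_0}\big(V_{h+1}(s_{h+1})-V_h(s_h)\big)^2\le1+2\,\mathbb E\sum_{h\ge h_0}\big(P_hV_{h+1}(z_h)-V_h(s_h)\big)_+ .$$

*Proof of Lemma A.1.* We first show that every regular $V$ passes (T1). Let $Q$ be the sum of its squared increments in one episode. By Lemma B.2, the expected remaining sum is always at most $1+2H\zeta\le3$.

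When the running sum first exceeds $7j$, it is at most $7j+1$. By Markov's inequality, it then goes on to exceed $7(j+1)$ with probability at most $1/2$. Hence $\Pr(Q>7j)\le2^{-j}$ and $\mathbb Ee^{Q/14}\le10$, conditionally on earlier episodes. A Chernoff bound, with a union bound over $k$ and at most $(2N^3)^H$ sequences $V$, gives (T1).

Next fix $h,V_h,V_{h+1},f_h,f'$, and drop the index $h$ from the data. Let $\eta_i=y^i-P_hV_{h+1}(z^i)$ and $g=f_h-f_h^V$. The conditional variance of $\eta_i$ is at most the conditional mean of $(y^i-V_h(s_h^i))^2$. Lemma D.1 and a union bound over $O(HN^8)$ choices give, for all $k$,
$$\Big|\sum_{i<k}\operatorname{sgn}(f_h-f')(z^i)\,\eta_i\Big|\lesssim\sqrt{L(\Sigma_{k,h}+L)},\qquad 2\Big|\sum_{i<k}g(z^i)\eta_i\Big|\le\frac12\sum_{i<k}g(z^i)^2+O(L).$$

We have $|f_h^V(z^i)-y^i+\eta_i|\le\zeta$ and $k\zeta\le1$. So the first bound shows that $f^V$ passes (T2). It also shows that, for any $f_h$, the left side of (T2) with $f'=f_h^V$ is at least
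$$\sum_{i<k}|g(z^i)|-O\Big(\sqrt{L(\Sigma_{k,h}+L)}\Big).$$
A passing pair therefore has $\sum_{i<k}|g(z^i)|\lesssim\sqrt{L(\Sigma_{k,h}+L)}$. Squaring, summing over $h$, and using (T1) with $T\ge HL$ gives the second assertion.

The second bound gives
$$\sum_{i<k}(f_h(z^i)-y^i)^2-\sum_{i<k}(f_h^V(z^i)-y^i)^2\ge\frac12\sum_{i<k}g(z^i)^2-O(L).$$
Hence $f^V$ passes (T3), and passing pairs satisfy the first assertion.

Finally, (T1) depends only on $V$, and $(V,f^V)$ passes the other two tests for every $V$. Soundness is therefore preserved. ∎

*Proof of Lemma A.2.* Fix $h$. In episode $k$, the function $f_h-f_h^V$ is within $2\zeta$ of some $g_k\in\mathcal F_h-\mathcal F_h$. Lemma A.1 gives $\sum_{i<k}g_k(z_h^i)^2\lesssim L$, and so
$$g_k(z_h^k)^2\lesssim L\min\Big\{1,\frac{g_k(z_h^k)^2}{\zeta^2+\sum_{i<k}g_k(z_h^i)^2}\Big\}.$$
Summing, and using Definition 3.4 with all $\sigma_i=\zeta$, proves the first bound.

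For the second bound, append each $z_h^k$ to the first list that stays independent, opening a new list if necessary. Let $m_{k,h}$ be its list number, and put $b_{k,h}=\sum_{i<k}|f_h-f_h^V|(z_h^i)$.

If $m_{k,h}\ge2$, each of the preceding lists satisfies $|g_k(z_h^k)|\le\zeta+\sum_{z'\in\text{list}}|g_k(z')|$. Averaging over these lists gives
$$e_{k,h}\le\frac{b_{k,h}+2}{m_{k,h}-1}+3\zeta\le\frac{2b_{k,h}+7}{m_{k,h}}.$$
The last expression also bounds $e_{k,h}$ when $m_{k,h}=1$. Hölder's inequality and Lemmas A.1 and B.1 now give
$$\sum e_{k,h}^{2/3}\le\Big(\sum(2b_{k,h}+7)^2\Big)^{1/3}\Big(\sum\frac1{m_{k,h}}\Big)^{2/3}\lesssim(LT^2)^{1/3}(Hd)^{2/3}.\qquad∎$$

*Proof of Lemma A.3.* For any $\rho$ allowed in the definition of $\mathcal V$, backward recursion defines a sequence $V^\rho=\mathsf V[\rho,f^{V^\rho}]$. It is regular.

Take $(V,f)\in\mathcal C_T$ and $\rho=|f-f^V|$. By soundness and nesting, the triple $(V,f),(V,f^V),(V^\rho,f^{V^\rho})$ is feasible in every episode. Hence $V_1^\rho(s_1)\le T^{-1}\sum_kU_1^k(s_1)$.

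In episode $k$, let $x_h$ be $\zeta$ plus the three errors at $z_h^k$. Then $U_h^k(s_h^k)\le x_h+P_hU_{h+1}^k(z_h^k)$. Let $h^*$ be the first stage at which $x_1+\dots+x_h>1$, or $H+1$ if there is none. Optional stopping gives
$$U_1^k(s_1)\le\mathbb E_k\Big[\sum_{h<h^*}x_h+\mathbf 1\{h^*\le H\}\Big]\le2\,\mathbb E_k\min\Big\{1,\sum_hx_h\Big\},$$
where $\mathbb E_k$ conditions on earlier episodes. By Lemma D.1, $\sum_kU_1^k(s_1)\lesssim\mathcal E+H+L$. Thus
$$V_1^\rho(s_1)\lesssim\varepsilon.\tag{4}$$

Write $\zeta_h=(H+1-h)\zeta$, so that $\zeta_1\le\varepsilon$. Since $V_h^*(s;\rho)/H\le1$, backward induction gives $V_h^*(s;\rho)/H\le V_h^\rho(s)+\zeta_h$. With (4), this proves part 1.

For part 2, Assumption 3.1 gives $V_h^*(s;r)\le1$ at reachable states. Induction then gives $V_h^*(s;r)\le V_h^{\bar r}(s)+2\zeta_h$ at those states. The planner may choose $(V^{\bar r},f^{V^{\bar r}})$, so $\hat v_r\ge V_1^*(s_1;r)-2\zeta_1$.

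Finally, let $(V,f)$ be the planner's pair, $\rho=|f-f^V|$, and $\Delta_h=V_h-V_h^{\pi_r}(\cdot;r)$. At $z=(s,\pi_{r,h}(s))$,
$$\Delta_h(s)\le\min\{1,\ \rho_h(z)+2\zeta+P_h\Delta_{h+1}(z)\}.$$
By induction, $\Delta_h\le V_h^\rho+3\zeta_h$. Now apply (4). ∎

### B.2 Screening

For $M\in\mathcal M_h$, let $\mathcal K_M=\{Mv:\|v\|_\infty\le\frac12\}$. This set is compact, convex, symmetric, and contained in $\mathcal F_h-\frac12$. We need three lemmas.

**Lemma B.3.** There are $\psi_1,\dots,\psi_D\in\mathcal K_M$, with $D\le\log_2N$, such that every member of $\mathcal K_M$ is within $O(L^2\zeta)$ of a linear combination of them with coefficients in $[-1,1]$.

The sketch $\phi_M$ is obtained by replacing each $\psi_j$ with a member of $\bar{\mathcal F}_h-\frac12$ within distance $\zeta$.

**Lemma B.4.** If an item $(z,\phi,\xi)$ has level at least two and $\phi\supseteq\phi_{P_h}$, then
$$\Big|\sum_iP_h(W_i\xi)(z_i)-P_h\xi(z)\Big|\lesssim J^2L^2\zeta.$$

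**Lemma B.5.** For any $J$ items at one stage and any next states $s_1',\dots,s_J'$, the total cost is at most $7d^2+16d\sum_i\xi_i(s_i')^2$.

*Proof of Lemma A.4.* Steps 1 and 2 use $O(H^7d^4L^2)$ episodes, and step 3 uses at most $K/4$. We allocate failure probability $\delta/(cJ)$ to each of the $O(J)$ events below. This changes $L$ by a constant factor.

The statistics of $I_h(z;V,\phi)$ on a batch depend on the item only through $\phi_h$, $\phi_h(z)$, $V_{h+1}$ and $V_h(s)$. A sketch has $O(L)$ coordinates. Each is one of $N$ functions and takes at most $K+1$ values. So there are only $e^{O(L^2)}$ distinct statistics, and each reward class in step 2 has $e^{O(L^2)}$ members per stage.

*Step 1.* By Lemma A.3 and the proof of Theorem 5.1, the first run has $\varepsilon\lesssim1/H$. By soundness, $\mathcal V^\circ$ contains all regular sequences. If $V\in\mathcal V^\circ$ with witness $f$, then $(P_hV_{h+1}-V_h)_+\le|f_h-f_h^V|+\zeta$. Lemmas A.3 and B.2 give
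$$\mathbb E_\pi\sum_h\big(V_{h+1}(s_{h+1})-V_h(s_h)\big)^2\lesssim1\quad\text{for all }\pi\text{ and }V\in\mathcal V^\circ.\tag{5}$$

*Step 2.* Let $\rho_h^k(z;V,\phi)$ be the expected cost on a fresh batch of probes $1,\dots,k-1$. Lemma D.1 gives $|\hat\rho_h^k-\rho_h^k|\lesssim1/H$ uniformly. Theorem 5.1, with $L$ replaced by $O(L^2)$, gives error $O(1/(JH))$ for the normalized rewards. Hence probe $k$, denoted $(\pi^k,V^k,\phi^k)$, maximizes $\mathbb E_\pi\sum_h\rho_h^k(z_h;V,\phi)$ to within $O(1)$ among probes with $V\in\mathcal V^\circ$.

Fix the selected probes, and imagine one fresh batch of all $J$ of them. Its expected total cost is exactly $\sum_k\mathbb E_{\pi^k}\sum_h\rho_h^k(z_h;V^k,\phi^k)$. By Lemma B.5 and (5), this is at most $7Hd^2+O(dJ)=O(dJ)$.

For an item, write $x=\mathbb E[1/m]$ and $\bar\Gamma=\mathbb E\Gamma$, with expectations over one batch of step 3. Averaging over $k$, we conclude that every probe with $V\in\mathcal V^\circ$ satisfies
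$$\mathbb E_\pi\sum_hx_h\lesssim1,\qquad \mathbb E_\pi\sum_h\bar\Gamma_h\lesssim d,\tag{6}$$
where the subscript $h$ refers to the item $I_h(z_h;V,\phi)$.

*Steps 3 and 4.* Condition on the length of a batch and on its stage-$h$ points. The levels and the functions $W_i$ are then fixed, and the next states are independent with laws $P_h(\cdot|z_i)$. Therefore
$$X=Y-\omega\sum_iP_h(W_i\xi)(z_i)$$
satisfies $\mathbb EX=0$, $\mathbb EX^2\le\bar\Gamma$ and $|X|\le4J$.

The batches are independent, and $B$ exceeds a large multiple of $H^2J^2L^2$. Let $\hat X$ be the average of $X$ over them. Lemma D.1 gives, uniformly over items,
$$|\hat X|\lesssim L\sqrt{(\bar\Gamma+1/H)/B},\qquad|\hat\Gamma-\bar\Gamma|\le1/H,\qquad|\hat\omega-\mathbb E\omega|\le1.$$

If $\phi_h\supseteq\phi_{P_h}$, Lemma B.4 shows that $\hat Y-\hat\omega P_h\xi(z)$ differs from $\hat X$ by $O(J^{9/4}L^2/K)$. This is $O(L/\sqrt{HB})$, because $K\ge J^5L^2$ and $HB\le K$. Hence $P_h$ survives, and the output is sound.

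*Step 5.* Take an output pair $(V,f)$ with surviving kernels $M_h$, and put $\phi_h=\phi_{M_h}\cup\phi_{P_h}$. Both $M_h$ and $P_h$ satisfy (2) for $I_h(z;V,\phi)$, and $(M_h-P_h)\xi=(M_h-P_h)V_{h+1}$. Thus
$$\hat\omega\,|(M_h-P_h)V_{h+1}(z)|\lesssim L\sqrt{(\bar\Gamma+1/H)/B}.$$

Let $Z_h=\{z:x>1/256\}$. The first assertion follows from (6). Outside $Z_h$, Jensen's inequality gives
$$\hat\omega\ge\mathbb Em^{1/4}-2\ge x^{-1/4}-2\ge\tfrac12x^{-1/4}.$$
Consequently,
$$|f_h-f_h^V|^{4/3}(z)\lesssim(L^2/B)^{2/3}(\bar\Gamma+1/H)^{2/3}x^{1/3}+\zeta^{4/3}.$$
By Hölder's inequality and (6), the expected sum over stages is $O((dL^2/B)^{2/3}+H\zeta^{4/3})$. Since $B\ge K/(8Hd)$ and $K\ge H^2$, this is the claimed bound. ∎

### B.3 The Hard Instance

*Proof of Lemma A.5.* Fix the reward $r^\theta$.

*States that $\theta$ does not fit have value at most $1/8$.* Call a redraw *critical* if its register index is at least the highest index that $\theta$ currently misfits. Until a critical redraw produces a value that $\theta$ fits, a misfit remains, its highest index cannot decrease, and naming $\theta$ ends the game.

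During this period, each register $i\ge1$ has at most $b$ critical redraws, since after that a higher register is redrawn or the game ends. Register $0$ has at most one critical redraw in expectation, from the remaining trials of the current $\mathrm{Run}(0)$. Each critical redraw succeeds with probability at most $2\ell/p$. So the probability of ever being paid is at most $(\ell b+1)\,2\ell/p\le1/8$.

*Values at the other states.* Put $p_0=1/(4t^2)+\gamma$ and $v_j=1-\frac12(1-p_0)^j$. Since $np_0\le3/8$, we have $v_j\in[1/2,3/4]$ for $j\le n$.

Suppose $\theta$ fits. With the winning token, quitting is optimal and gives $1$. Without it, we claim that the value is $v_j$ when $j$ trials remain. For $j=0$, quitting is again optimal. For $j\ge1$, backward induction gives the following action values.

- Ending the game gives at most $1/2\le v_j-1/(8t^2)$.
- At a draw move, naming $\theta$ gives $v_j$. Any other polynomial gives at most $1/16+1/8$.
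- At a trial, naming $\theta$ with sign $\sigma_{h,\kappa(\theta)}$ gives $p_0+(1-p_0)v_{j-1}=v_j$. The opposite sign loses $2\gamma(1-v_{j-1})\in[\gamma/2,\gamma]$.
- At a trial, any other polynomial yields the winning token with probability at most $p_0+1/(8t)$. It creates a misfit with probability at least $15/(16t)$, and a misfit costs at least $1/2-1/8$. Its value is therefore at most
$$v_j+\frac1{16t}-\frac{15}{16t}\cdot\frac38\le v_j-\frac1{4t}.$$

This proves the claim.

*Reduction to signs.* Let $\pi'$ name $\theta$ until it holds the winning token or no trials remain, and then quit. It uses the sign of $\pi$ wherever $\pi$ names $\theta$, and $+1$ elsewhere.

From any state it reaches, $\pi'$ loses at most $n\gamma\le1/(8t^2)$. At the first move where $\pi$ differs from $\pi'$, either $\pi'$ quits optimally, or $\pi$ loses at least $1/(8t^2)$. Hence $\pi'$ is at least as good as $\pi$.

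The suboptimality of $\pi'$ is at least $\gamma/2$ times its expected number of trials with the wrong sign. Condition on the whole register path generated by $\theta$. At any trial on this path, the probability that $\pi'$ has not quit and holds no token is at least $1-np_0-(1/8+tp_0)\ge1/4$. The suboptimality is therefore at least $\gamma nZ/8=8\epsilon Z$. ∎

## C Proof of Lemmas in Appendix B

*Proof of Lemma B.1.* In an independent list, each point has a $g$ with $g(z)^2>\zeta^2+\sum_{z'\text{ earlier}}g(z')^2$. Each point thus contributes one in Definition 3.4 with all $\sigma_i=\zeta$. So a list has at most $\dim_{\zeta,K}(\mathcal F_h)$ points. Now use $\sum_{m\le K}1/m\le1+\log K$. ∎

*Proof of Lemma B.2.* Put $X_h=1-V_h(s_h)\in[0,1]$. Then
$$(X_{h+1}-X_h)^2=X_{h+1}^2-X_h^2+2X_h(X_h-X_{h+1}).$$
Given $z_h$, the mean of $X_h-X_{h+1}$ is $P_hV_{h+1}(z_h)-V_h(s_h)$. Sum over $h$ and take expectations. ∎

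*Proof of Lemma B.3.* Let $D_0=\lfloor\log_2N\rfloor+1$ and $\vartheta=D_0^2\zeta$. Maximize $\vartheta^{-D}|\det G|$, where $G_{ij}=\psi_j(z_i)$, over $0\le D\le D_0$, functions $\psi_j\in\mathcal K_M$, and points $z_i$. The empty determinant is one, so the maximizing $G$ is invertible.

Comparison with the minors of $G$ shows that the entries of $G^{-1}$ are at most $1/\vartheta$ in absolute value. If $D\ge1$, the $2^D$ functions $D^{-1}\sum_j\pm\psi_j\in\mathcal K_M$ are therefore at mutual distance at least $2\vartheta/D^2>\zeta$. Since $N$ balls of radius $\zeta/2$ cover $\mathcal K_M$, we get $2^D\le N$. In particular, $D<D_0$.

Given $g\in\mathcal K_M$, interpolate it at $z_1,\dots,z_D$ by a combination of the $\psi_j$. By Cramer's rule and maximality, the coefficients lie in $[-1,1]$. The interpolation error at $z$ is the determinant of $G$ bordered by $g$ and $z$, divided by $\det G$. By maximality again, its absolute value is at most $\vartheta$. ∎

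*Proof of Lemma B.4.* Define an $\mathcal S\times\mathcal S$ matrix by
$$G(s',\cdot)=\xi(s')\Big(\sum_iW_i(s')P_h(\cdot|z_i)-P_h(\cdot|z)\Big).$$
The quantity to be bounded is $|\operatorname{tr}G|$.

For each $s'$, the weights $W_i(s')\in[-1,1]$ satisfy (1). By Lemma B.3, every $g\in\mathcal K_{P_h}$ then satisfies
$$\Big|\sum_iW_i(s')g(z_i)-g(z)\Big|\le3DJ\zeta+O(JL^2\zeta)\lesssim JL^2\zeta.$$
So each row of $G$ has $\ell_1$ norm $O(JL^2\zeta)$, and the same bound holds for every eigenvalue.

The rows lie in the span of at most $J$ vectors, so at most $J$ eigenvalues are nonzero. Summing the eigenvalues proves the lemma. ∎

*Proof of Lemma B.5.* We first show that all buckets are independent lists. Suppose points $z_i$ do not span $(z,\phi,\xi)$, where $\phi=\phi_M\cup\phi_{M'}$. By the minimax theorem, some $\lambda$ with $\|\lambda\|_1\le1$ satisfies
$$\langle\lambda,\phi(z)\rangle-\sum_i|\langle\lambda,\phi(z_i)\rangle|>2J\zeta.$$
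The function $\langle\lambda,\phi\rangle$ is within $\zeta$ of some $g\in\mathcal K_M-\mathcal K_{M'}\subseteq\mathcal F_h-\mathcal F_h$. Hence $g(z)-\sum_i|g(z_i)|>J\zeta\ge\zeta$, as required.

Lemma B.1 now applies to the full sequence and to each subsequence. It gives $\sum_kd/m_k\le d^2$.

It remains to bound $\sum_k\Gamma_k$. Fix $i$, and evaluate all functions at $s_i'$. Item $i$ contributes $\omega_k^2W_{k,i}^2\xi_k^2$ to $\Gamma_k$. The nonzero contributions are of two kinds.

- Suppose $m_k'>\sqrt{m_k}$. Then $i$ and $k$ belong to the same subsequence, so $\xi_k^2\le4\xi_i^2$. The contribution is at most $m_k'(2/m_k')^2\cdot4\xi_i^2=16\xi_i^2/m_k'$. These terms sum over $k$ to at most $16d\,\xi_i^2$.
- Suppose $m_k'\le\sqrt{m_k}$. Then $m_i<m_k$, and the contribution is at most $4\xi_k^2m_k^{-3/2}\le4\xi_k^2/(m_im_k')$. Summing within each subsequence gives at most $(4d/m_i)\sum_{j\ge0}4^{-j}\le6d/m_i$.

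Summing over $i$ gives $\sum_k\Gamma_k\le16d\sum_i\xi_i(s_i')^2+6d^2$. ∎

## D Auxiliary Lemma

**Lemma D.1 (Freedman, 1975, with a union bound over times and dyadic variance levels).** Let $X_1,\dots,X_K$ be martingale differences with $|X_i|\le1$, and let $\iota=\log(2K/\delta)$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big|\sum_{i\le k}X_i\Big|\lesssim\sqrt{\iota\sum_{i\le k}\mathbb E_{i-1}X_i^2}+\iota.$$
In particular, for adapted $Y_i\in[0,1]$, with the same probability each of $\sum_{i\le k}Y_i$ and $\sum_{i\le k}\mathbb E_{i-1}Y_i$ is at most twice the other plus $O(\iota)$, for all $k\le K$.
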